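\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\Sat}{Sat}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\MSO}{MSO}
\newcommand{\bA}{\mathfrak A}
\newcommand{\bB}{\mathfrak B}
\newcommand{\bC}{\mathfrak C}
\newcommand{\bR}{\mathfrak R}
\newcommand{\bS}{\mathfrak S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
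\newcommand{\Z}{\mathbb Z}
\numberwithin{equation}{section}

\title[Equation Systems in $\omega$-categorical Semigroups]{Equation Systems in $\omega$-categorical Semigroups beyond Semilattices and Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bodirsky and Quinn-Gregson proved that solving systems of equations and disequalities in a fixed $\omega$-categorical semilattice or abelian group is in P or NP-hard. We determine the varieties of commutative semigroups to which this dichotomy extends, assuming that P $\neq$ NP: they are the varieties of abelian groups, of semilattices, and of null semigroups. For every other variety of commutative semigroups, \emph{every} constraint satisfaction problem with an $\omega$-categorical template is polynomial-time Turing equivalent to solving such systems in some $\omega$-categorical member of the variety. This applies already to the variety generated by $(\{-1,0,1\};\cdot)$. The same holds for every variety of semigroups that properly contains the semilattices. We also answer a question of Bodirsky and Quinn-Gregson by constructing a model-complete $\omega$-categorical semigroup that embeds its own square but has no binary pseudo-symmetric polymorphism preserving disequality.
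\end{abstract}

\maketitle

\section{Introduction}

Two classical methods solve systems of equations in polynomial time: linear algebra, for finite abelian groups, and unit propagation, for finite semilattices. The two methods can be combined. Extending the classification of Goldmann and Russell for groups~\cite{GR}, Kl\'ima, Tesson, and Th\'erien~\cite{KTT} showed that systems of equations with constants over a finite monoid can be solved in polynomial time if the monoid is commutative and a union of groups, that is, a semilattice of abelian groups. For all other finite monoids the problem is NP-complete.

These are examples of \emph{constraint satisfaction problems}. For a structure $\bB$ with a finite signature, $\Csp(\bB)$ asks whether a given finite set of atomic formulas has a solution in $\bB$. If $\bB$ is finite, then $\Csp(\bB)$ is in P or NP-complete~\cite{Bulatov,Zhuk}. Much of the algebraic theory behind this result is also available when $\bB$ is \emph{$\omega$-categorical}, i.e., when $\bB$ is countable and $\Aut(\bB)$ has finitely many orbits of $n$-tuples for every $n$. The possible complexities, however, are much more varied. There are coNP-intermediate $\omega$-categorical CSPs if P $\neq$ NP~\cite{BG}, there are complete ones for PSPACE, EXPTIME, and many other classes~\cite{GJKMP}, and even stable $\omega$-categorical structures can have undecidable CSPs~\cite{BBHS}.

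Bodirsky and Quinn-Gregson~\cite{BQ} began the study of $\Csp(\bA,\neq)$, the problem of solving equations and disequalities in an $\omega$-categorical algebra $\bA$. They proved that it is in P or NP-hard if $\bA$ is an abelian group or a semilattice, and they observed that it is undecidable for some non-abelian groups. Both of their dichotomies concern commutative semigroups. The finite case suggests that they should be parts of a single dichotomy, which would at least cover semilattices of abelian groups. We show that there is no such dichotomy unless P $=$ NP.

\subsection{Results}

A \emph{variety} of semigroups is a class defined by identities. A \emph{band} is a semigroup that satisfies $x^2 \approx x$; it is \emph{rectangular} if it also satisfies $xyx \approx x$. A semigroup is \emph{null} if all products in it are equal.

\begin{definition}
A variety $\cV$ of semigroups is \emph{CSP-universal} if for every $\omega$-categorical structure $\bB$ with a finite relational signature there is a model-complete $\omega$-categorical $\bS \in \cV$ such that $\Csp(\bB)$ has a polynomial-time many-one reduction to $\Csp(\bS,\neq)$, and $\Csp(\bS,\neq)$ has a polynomial-time Turing reduction to $\Csp(\bB)$.
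\end{definition}

A complexity classification for a CSP-universal variety would thus amount to a classification of all $\omega$-categorical CSPs up to polynomial-time Turing equivalence.

\begin{theorem}\label{thm:main}
Let $\cV$ be a variety of semigroups which consists of commutative semigroups, or consists of bands, or contains all semilattices.
\begin{enumerate}
\item If $\cV$ is contained in the class of abelian groups, of semilattices, of null semigroups, or of rectangular bands, then $\Csp(\bS,\neq)$ is in P or NP-hard for every $\omega$-categorical $\bS \in \cV$.
\item Otherwise, $\cV$ is CSP-universal.
\end{enumerate}
\end{theorem}

Apart from two easy cases, the first item is the result of~\cite{BQ}. Our contribution is the second item, which needs no complexity-theoretic assumption. It applies, for example, to the commutative semigroups that satisfy $x^3 \approx x$. This variety is generated by $(\{-1,0,1\};\cdot)$, and it is the smallest one that contains the two-element group and the two-element semilattice.

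\begin{corollary}\label{cor:main}
Suppose that P $\neq$ NP, and let $\cV$ be as in the second item of Theorem~\ref{thm:main}. Then $\cV$ contains a model-complete $\omega$-categorical semigroup $\bS$ such that $\Csp(\bS,\neq)$ is neither in P nor NP-hard, even under polynomial-time Turing reductions. The problem can be chosen to be decidable, and it can be chosen to be undecidable.
\end{corollary}

So if P $\neq$ NP, then the dichotomy for semilattices extends to no larger variety of semigroups. Likewise, the dichotomy for a non-trivial variety of abelian groups extends to no variety of commutative semigroups that has a member which is not a group.

One of our constructions also gives a negative answer to the first open problem in~\cite[Section~7]{BQ}. There is a model-complete $\omega$-categorical commutative semigroup $\bS$ with $\bS^2 \hookrightarrow \bS$ such that $(\bS,\neq)$ has no binary pseudo-symmetric polymorphism (Theorem~\ref{thm:square}).

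The closest precedent for Theorem~\ref{thm:main} that we know is another result from~\cite{KTT}: every finite-domain CSP is polynomial-time equivalent to solving equations over some finite semigroup. Larrauri and \v{Z}ivn\'y~\cite{LZ} proved an analogue for promise CSPs. These encodings use constants and non-commutative semigroups. Here we have no constants, and we must also ensure that the resulting infinite semigroup is $\omega$-categorical.

\subsection{Outline}

In Section~\ref{sect:approach} we reduce the construction of $\omega$-categorical semigroups to a question about classes of finite semigroups. We then treat the four kinds of varieties that are needed for Theorem~\ref{thm:main}. The central case, semilattices of abelian groups, is in Section~\ref{sect:clifford}. Inflations of semilattices and of abelian groups follow in Section~\ref{sect:inflations}, and nilpotent semigroups in Section~\ref{sect:nil}. The classification is proved in Section~\ref{sect:class}, and Section~\ref{sect:conclusion} lists some open problems.

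\section{The Model-Theoretic Approach}
\label{sect:approach}

{\bf Conventions.} Finite structures count as $\omega$-categorical. Graphs are undirected and may have loops. An \emph{instance} $\Phi$ consists of a finite set $V$ of variables, equations $xy=z$, and disequalities $x \neq y$, where $x,y,z \in V$ need not be distinct. Systems with arbitrary terms can be brought into this form in polynomial time. We view $\Phi$ as a finite structure with domain $V$, one ternary relation, and one binary relation. We always write $Q$ for the set of variables that occur as the right-hand side $z$ of an equation. For a class $\cK$ of semigroups, $\Sat(\cK)$ is the class of instances that have a solution in some member of $\cK$.

We use two standard facts. First, a countable structure maps homomorphically to an $\omega$-categorical structure if all its finite substructures do. Second, every $\omega$-categorical relational structure has the same CSP as an $\omega$-categorical \emph{model-complete core}, i.e., a structure whose endomorphisms preserve all first-order formulas~\cite{Cores,BHM}.

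\subsection{Recognisable classes}

Let $\bA$ and $\bC$ be finite structures with the same finite relational signature, each with $n$ distinct distinguished elements. We write $\bA \oplus \bC$ for the structure obtained from their disjoint union by identifying corresponding distinguished elements. Given a class $\cC$ of finite structures, put $\bA \sim_n \bA'$ if
\[ \bA \oplus \bC \in \cC \; \Leftrightarrow \; \bA' \oplus \bC \in \cC \qquad \text{for all } \bC. \]
The class $\cC$ is \emph{recognisable} if $\sim_n$ has finitely many classes for every $n$.

\begin{theorem}[Bodirsky, Hils, and Martin~\cite{BHM}]\label{thm:BHM}
Let $\cC$ be the class of finite structures that map homomorphically to some fixed structure with a finite relational signature. If $\cC$ is recognisable, then $\cC = \Csp(\bC)$ for some $\omega$-categorical structure $\bC$.
\end{theorem}

The original formulation uses primitive positive formulas, which may also identify distinguished elements. This makes no difference, since there are only finitely many ways to do so.

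Bodirsky, Kn\"auer, and Rudolph~\cite{BKR} combined Theorem~\ref{thm:BHM} with the composition theorem for monadic second-order logic (MSO) to show that MSO-definable CSPs have $\omega$-categorical templates. We extend their approach to sentences that may call an oracle. For a tuple $\bar a$ in $\bA$, let $\tp_q(\bA,\bar a)$ be the set of MSO formulas of quantifier rank at most $q$ that hold for $\bar a$, where the distinguished elements are treated as constants.

\begin{theorem}[Composition; see~\cite{CE,Makowsky}]\label{thm:comp}
For a fixed finite relational signature, fixed $q$ and $n$, and tuples of a fixed length, there are finitely many types. The type $\tp_q(\bA \oplus \bC,\bar a,\bar c)$ is determined by $\tp_q(\bA,\bar a)$ and $\tp_q(\bC,\bar c)$. In particular, MSO-definable classes are recognisable.
\end{theorem}

An MSO formula $\theta(x,y)$ defines a graph $\theta(\bA)$ on the domain of $\bA$, in which $a$ and $b$ are adjacent if $\theta(a,b)$ or $\theta(b,a)$ holds.

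\begin{definition}
A class $\cG$ of finite loopless graphs is \emph{tame} if the following hold.
\begin{enumerate}[label=(T\arabic*)]
\item $\cG$ contains $K_2$, is closed under disjoint unions, and contains every finite graph that maps homomorphically to a member of $\cG$.
\item For every MSO formula $\theta(x,y)$ over any finite relational signature, the class $\{\bA \mid \theta(\bA) \in \cG\}$ is recognisable.
\end{enumerate}
\end{definition}

By (T1), a tame class contains all finite bipartite graphs, and isolated vertices do not affect membership. The formulas of the logic $\MSO(\cG)$ are built from MSO formulas and \emph{tests} by Boolean connectives and by quantifiers over elements and sets. A test states that the graph defined by an MSO formula $\theta(x,y)$, which may have further free variables, belongs to $\cG$.

\begin{lemma}\label{lem:rec}
If $\cG$ is tame, then every $\MSO(\cG)$-definable class is recognisable.
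\end{lemma}

\begin{proof}
We use induction on formulas. Free variables are treated as unary relation symbols, and elements as singleton sets. The base cases are Theorem~\ref{thm:comp} and (T2). Recognisable classes are clearly closed under Boolean combinations. For an existential set quantifier, note that the expansions of $\bA \oplus \bC$ by a unary relation are precisely the structures $(\bA,X) \oplus (\bC,Y)$. So the $\sim_n$-class of $\bA$ is determined by the set of $\sim_n$-classes of its expansions $(\bA,X)$, and there are finitely many such sets.
\end{proof}

\subsection{Graphs}

The reduction in the next proof uses homomorphically incomparable graphs as markers, which is a standard device (see~\cite{HN}). The main point is (T2). When two structures are glued together, a definable graph can have arbitrarily many edges between the two sides. We arrange that such edges only impose equalities.

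\begin{proposition}\label{prop:graphs}
Let $\bB$ be $\omega$-categorical with a finite relational signature $\tau$. Then there is a tame class $\cG$ such that, in polynomial time, $\Csp(\bB)$ many-one reduces to $\cG$ and $\cG$ Turing reduces to $\Csp(\bB)$.
\end{proposition}

\begin{proof}
Let $r$ bound the arities in $\tau$, and call the elements of $\tau \cup \{0,\dots,r\}$ \emph{colours}. By Erd\H{o}s's theorem~\cite{Erdos} we can successively choose a finite connected graph $G_i$ for each colour $i$, whose girth and chromatic number exceed both $3$ and the sizes of all graphs chosen before. These graphs are triangle-free and not bipartite, and none maps homomorphically to another. A vertex $u$ of a graph $H$ \emph{has colour $i$} if $G_i$ maps homomorphically to the subgraph induced on the neighbours of $u$. A vertex may have several colours, or none.

Let $D(H)$ be the system with the variables $(u,i)$, for $u \in H$ and $0 \leq i \leq r$, and with the following constraints:
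\begin{enumerate}[label=(D\arabic*)]
\item $R((u,1),\dots,(u,k))$, whenever $u$ has colour $R \in \tau$ and $R$ has arity $k$;
\item $(u,i) = (w,0)$, whenever $u$ has a colour from $\tau$, the vertex $w$ has colour $0$, and $u$ and $w$ have a common neighbour of colour $i \in \{1,\dots,r\}$.
\end{enumerate}
Let $\cG$ be the class of finite loopless graphs $H$ such that $D(H)$ has a solution in $\bB$. Since $D(H)$ can be computed in polynomial time, $\cG$ reduces to $\Csp(\bB)$. Homomorphisms preserve colours, $D$ commutes with disjoint unions, and $D(K_2)$ has no constraints. This gives (T1).

Let $\Psi$ be an instance of $\Csp(\bB)$, without loss of generality with no equalities. Take the variables of $\Psi$ as vertices, with intended colour $0$. For each constraint $R(w_1,\dots,w_k)$ add a vertex $u$ with intended colour $R$, and for $1 \leq i \leq k$ add a vertex with intended colour $i$ that is adjacent to $u$ and $w_i$. So far the graph is bipartite. Now join each vertex with intended colour $i$ to all vertices of a new copy of $G_i$, and call the result $H$. The neighbourhood of such a vertex induces $G_i$ together with isolated vertices, while the neighbourhood of a new vertex induces a star. So the vertices have exactly their intended colours. Hence $D(H)$ is satisfiable if and only if $\Psi$ is, and $\Csp(\bB)$ reduces to $\cG$.

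To prove (T2), fix $\theta$ and $n$. The existence of a loop and the conditions in (D1) and (D2) are first-order properties of a graph, so they translate via $\theta$ into MSO formulas. Let $q$ bound the quantifier ranks of these formulas. Consider $D := D(\theta(\bA \oplus \bC))$. Call a variable $(u,i)$ \emph{left} if $u$ is an undistinguished element of $\bA$, and \emph{right} if $u$ belongs to $\bC$. The \emph{sort} of a left variable $(u,i)$ is $(\tp_q(\bA,u),i)$. Theorem~\ref{thm:comp} gives the following.
\begin{enumerate}[label=(\roman*)]
\item The constraints among left variables form a system $D(\bA,t)$ that depends only on $\bA$ and $t := \tp_q(\bC)$.
\item The constraints among right variables depend only on $\bC$ and $\tp_q(\bA)$.
\item Every other constraint equates a left variable with a right variable. Its presence depends only on $\bC$, the right variable, and the sort of the left variable.
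\end{enumerate}
For a set $J$ of sorts that occur in $\bA$, let $\rho(\bA,t,J) \subseteq B^J$ be the set of tuples $(b_j)_{j \in J}$ such that some solution of $D(\bA,t)$ maps, for every $j \in J$, all variables of sort $j$ to $b_j$. For $J = \emptyset$ this records whether $D(\bA,t)$ is satisfiable. The \emph{profile} of $\bA$ consists of $\tp_q(\bA)$, the set of sorts that occur in $\bA$, and the map $(t,J) \mapsto \rho(\bA,t,J)$. Each relation $\rho(\bA,t,J)$ is invariant under $\Aut(\bB)$ and has bounded arity. As $\bB$ is $\omega$-categorical, there are finitely many profiles.

Given $\bC$, let $J$ be the set of sorts of the left variables that occur in a constraint of kind (iii). All variables of such a sort are equated with one and the same right variable, so they have the same value in any solution. Therefore $D$ is satisfiable if and only if there are a tuple $(b_j) \in \rho(\bA,t,J)$ and a solution of the constraints in (ii) in which every right variable equated with sort $j$ has the value $b_j$. This condition depends only on $\bC$ and the profile of $\bA$, and so does the existence of a loop in $\theta(\bA \oplus \bC)$. Hence structures with the same profile are $\sim_n$-equivalent.
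\end{proof}

\subsection{Semigroups}

\begin{definition}
A non-empty class $\cK$ of semigroups \emph{encodes} a tame class $\cG$ if
\begin{enumerate}[label=(E\arabic*)]
\item $\Sat(\cK)$ is $\MSO(\cG)$-definable and closed under disjoint unions;
\item $\Sat(\cK)$ can be decided in polynomial time with an oracle for $\cG$;
\item $\cG$ has a polynomial-time many-one reduction to $\Sat(\cK)$.
\end{enumerate}
\end{definition}

The last step of the following proof adapts~\cite[Lemma~3.4]{BQ}.

\begin{proposition}\label{prop:realise}
Let $\cV$ be a variety of semigroups. If $\cK \subseteq \cV$ encodes a tame class, then there is a model-complete $\omega$-categorical $\bS \in \cV$ with $\Csp(\bS,\neq) = \Sat(\cK)$. Consequently, if every tame class is encoded by a subclass of $\cV$, then $\cV$ is CSP-universal.
\end{proposition}

\begin{proof}
Let $\Sigma$ be the first-order theory that contains the identities of $\cV$ and states, for every instance $\Phi$, that $\Phi$ has a solution if $\Phi \in \Sat(\cK)$ and has none otherwise. Since $\Sat(\cK)$ is closed under disjoint unions, each finite part of $\Sigma$ holds in a member of $\cK$. So $\Sigma$ has a model $\bR$. Write $\bR^*$ for the structure whose relations are the graph of the multiplication of $\bR$ and $\neq$. Then $\Csp(\bR^*) = \Sat(\cK)$. By Lemma~\ref{lem:rec} and Theorem~\ref{thm:BHM} there is an $\omega$-categorical model-complete core $\bC$ with the same CSP.

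By compactness we may choose the model $\bR$ to be countable and such that there is a homomorphism $h \colon \bC \to \bR^*$. As $\bC$ is $\omega$-categorical, there is also a homomorphism $g \colon \bR^* \to \bC$. The endomorphism $gh$ preserves all first-order formulas, so $h$ is an embedding. Let $a,b \in C$. The formula $\exists z\,(xy=z)$ holds for $(h(a),h(b))$, hence for $(gh(a),gh(b))$, and hence for $(a,b)$. Thus the image of $h$ is a subsemigroup $\bS$ of $\bR$, and $\bS^* \cong \bC$. This semigroup has the required properties. The final statement follows with Proposition~\ref{prop:graphs}.
\end{proof}

In the next three sections, $\cG$ denotes an arbitrary tame class unless stated otherwise.

\section{Semilattices of Groups and Normal Bands}
\label{sect:clifford}

Semilattices are ordered by $e \leq f \Leftrightarrow ef = e$. For an instance $\Phi$, let $E_\Phi$ be the finite semilattice presented by the generators $V$ and the equations of $\Phi$, and write $\bar x$ for the image of $x \in V$. Call $X \subseteq V$ \emph{closed} if for every equation $xy=z$ we have $z \in X \Leftrightarrow x,y \in X$. The closed sets correspond to the homomorphisms from $E_\Phi$ to the two-element semilattice $Y_2$, and these separate the elements of $E_\Phi$. Hence
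\begin{equation}\label{eq:closed}
\bar x_1 \cdots \bar x_k \leq \bar y \quad \Leftrightarrow \quad \text{every closed set that contains } x_1,\dots,x_k \text{ contains } y.
\end{equation}
This condition can be checked in polynomial time by computing the least closed set that contains $x_1,\dots,x_k$, and for fixed $k$ it is expressible in MSO. In a disjoint union of two instances, it holds if and only if some $x_i$ lies in the same instance as $y$ and it holds in that instance after deleting the other factors.

\begin{example}\label{ex:indep}
For a finite loopless graph $H$, let $I(H)$ consist of the independent sets of $H$ and a zero element $\bot$. The product of two independent sets is their union if this is independent, and $\bot$ otherwise. Then $I(H)$ is a semilattice with greatest element $\emptyset$, and $\{x\}\{y\} = \bot$ if and only if $x$ and $y$ are adjacent.
\end{example}

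Let $L_2$ and $R_2$ be the two-element semigroups that satisfy $xy \approx x$ and $xy \approx y$, respectively. Together with $Y_2$ they generate the left and the right normal bands.

\begin{theorem}\label{thm:clifford}
Let $T$ be $L_2$, $R_2$, or $\Z_p$ for a prime $p$. Then the variety generated by $Y_2$ and $T$ is CSP-universal.
\end{theorem}

By symmetry we may assume that $T \neq R_2$. We write $T$ multiplicatively and fix an idempotent $\iota \in T$. Every power of $T$ is right cancellative, and for any two of its elements $a,b$ there is an element $w$ with $a = wb$.

\subsection{The construction}

Let $E$ be a finite semilattice, let $\ell \colon E \to \{0,1,2\}$ be order-preserving, and let $k \geq 0$. In $E \times T^k \times T^k$, identify $(e,m_1,m_2)$ with $(e,m'_1,m'_2)$ if $m_i = m'_i$ for all $1 \leq i \leq \ell(e)$. This is a congruence because $\ell$ is order-preserving. We write $\bS(E,\ell,k)$ for the quotient and $[e,m_1,m_2]$ for its elements. Thus $\ell(e)$ is the number of coordinates that survive over $e$. The coordinates allow an instance to detect the value of $\ell$, and we place the class $\cG$ into the choice of $\ell$.

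For $b \in E$ with $\ell(b) = 0$, let $\Gamma_b$ be the graph on $\ell^{-1}(2)$ in which $e$ and $e'$ are adjacent if $ee' \leq b$. Call $(E,\ell)$ \emph{admissible} if all these graphs belong to $\cG$. Let $\cK$ be the class of all $\bS(E,\ell,k)$ with $(E,\ell)$ admissible. It is contained in the variety generated by $Y_2$ and $T$.

A disequality $x \neq y$ of $\Phi$ is \emph{critical} if $\bar x = \bar y$. A set $X \subseteq V$ \emph{separates} it if $x,y \in X$ and the equations of $\Phi$ whose variables all lie in $X$ have a solution in $T$ that satisfies $x \neq y$. This is expressible in MSO. It can be checked in polynomial time, by linear algebra for $\Z_p$ and by computing connected components for $L_2$. Note that
\begin{equation}\label{eq:sep}
\text{if } x,y \in X \subseteq Y \text{ and } Y \text{ separates } x \neq y, \text{ then so does } X.
\end{equation}

\begin{lemma}\label{lem:cert1}
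We have $\Phi \in \Sat(\cK)$ if and only if there are $X_1,X_2 \subseteq V$ such that
\begin{enumerate}[label=(\alph*)]
\item $X_2 \subseteq X_1$, and if $x \in X_i$ and $\bar x \leq \bar y$, then $y \in X_i$;
\item every critical disequality is separated by $X_1$ or by $X_2$;
\item for every $b \in V \setminus X_1$, the graph on $X_2$ defined by $\bar x \bar y \leq \bar b$ belongs to $\cG$.
\end{enumerate}
\end{lemma}

We call such a pair a \emph{certificate}.

\begin{proof}
Let $x \mapsto [e_x,m_{x,1},m_{x,2}]$ be a solution in $\bS(E,\ell,k) \in \cK$, and put $X_i := \{x \mid \ell(e_x) \geq i\}$. The map $\bar x \mapsto e_x$ extends to a homomorphism $E_\Phi \to E$. This gives (a). It also gives (c), since the graph in (c) maps homomorphically to $\Gamma_{e_b}$. The map $x \mapsto m_{x,i}$ solves the equations within $X_i$ in $T^k$. If $x \neq y$ is critical, then $e_x = e_y$, so $m_{x,i} \neq m_{y,i}$ for some $i \leq \ell(e_x)$. Projecting to a suitable factor of $T^k$ shows that $X_i$ separates $x \neq y$.

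Conversely, let $(X_1,X_2)$ be a certificate. Define $\ell$ on $E_\Phi$ by
\[ \ell(e) := \begin{cases} 2 & \text{if } \bar x \leq e \text{ for some } x \in X_2, \\ 0 & \text{if } e \leq \bar b \text{ for some } b \in V \setminus X_1, \\ 1 & \text{otherwise.} \end{cases} \]
By (a), this map is well-defined and order-preserving, and $\ell(\bar x) \geq i$ if and only if $x \in X_i$. Suppose that $e_0 \leq \bar b$ with $b \notin X_1$. Choosing for each $e \in \ell^{-1}(2)$ some $x \in X_2$ with $\bar x \leq e$ gives a homomorphism from $\Gamma_{e_0}$ to the graph in (c). So $(E_\Phi,\ell)$ is admissible.

Let $d_1,\dots,d_k$ be the critical disequalities. For $i \in \{1,2\}$ and $1 \leq j \leq k$, choose $s_{i,j} \colon V \to T$ that solves the equations within $X_i$ and satisfies $d_j$ if $X_i$ separates $d_j$; otherwise let $s_{i,j}$ be constant with value $\iota$. Put $m_{x,i} := (s_{i,1}(x),\dots,s_{i,k}(x))$ and map $x$ to $[\bar x,m_{x,1},m_{x,2}]$. If $xy=z$ is an equation and $1 \leq i \leq \ell(\bar z)$, then $x,y,z \in X_i$, and so $m_{x,i}m_{y,i} = m_{z,i}$. Hence all equations hold. The critical disequalities hold by (b), and the others hold already in $E_\Phi$.
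\end{proof}

The lemma shows that $\Sat(\cK)$ is $\MSO(\cG)$-definable. The componentwise union of certificates for two instances is a certificate for their disjoint union. Indeed, a separating solution can be extended by $\iota$, and by the remark after~\eqref{eq:closed} the graphs in (c) only gain isolated vertices. This proves (E1).

\subsection{The algorithm}

Initially, let $X_1$ be the set of variables that occur in critical disequalities, and let $X_2 := \emptyset$. Apply the following rules until nothing changes.
\begin{enumerate}
\item If $x \in X_i$ and $\bar x \leq \bar y$, add $y$ to $X_i$.
\item If a critical disequality is not separated by $X_1$, add its variables to $X_2$.
\item If $b \in V \setminus X_1$ violates (c), add $b$ to $X_1$.
\end{enumerate}
Then accept if and only if (b) holds.

With an oracle for $\cG$ this takes polynomial time. The final pair satisfies (a) and (c), so it is a certificate if the algorithm accepts. Conversely, let $(Y_1,Y_2)$ be a certificate. We claim that $X_i \subseteq Y_i$ throughout. This holds initially, and it is preserved by rule~(1). In rule~(2), the set $Y_1$ does not separate the disequality by~\eqref{eq:sep}, so $Y_2$ does, and $Y_2$ contains its variables. In rule~(3) we have $b \in Y_1$, since otherwise the offending graph would be a subgraph of a member of $\cG$. This proves the claim.

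If the final $X_1$ does not separate a critical disequality, then, as we have just seen, $Y_2$ separates it. Its variables lie in $X_2$ by rule~(2), so $X_2$ separates it by~\eqref{eq:sep}. Hence the algorithm accepts. This proves (E2).

\subsection{The lower bound}

Let $H$ be a finite graph, without loss of generality non-empty. We use its vertices as variables, together with new variables $u,u_1,u_2,w_1,w_2,w_1',w_2',b,c$, and impose
\begin{align*}
& u = w_i u_i, \quad u_i = w'_i u && \text{for } i \in \{1,2\}, \\
& u_1 c \neq u c, \quad u_2 c = u c, \quad u_1 b = u b, \\
& u_2 x \neq u x && \text{for every vertex } x, \\
& xyb = xy && \text{for every edge } xy.
\end{align*}
Suppose that this system has a solution in $\bS(E,\ell,k) \in \cK$, and write $e_z$ for the $E$-component of the value of a variable $z$. By the first line, $u$, $u_1$, and $u_2$ have the same $E$-component $t$. Let $j_i$ be the least $j \in \{1,\dots,\ell(t)\}$ such that the values of $u_i$ and $u$ differ in the coordinate $m_j$, and let $j_i := \infty$ if there is none. By right cancellativity, $u_i z \neq uz$ holds if and only if $j_i \leq \ell(te_z)$. Hence
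\[ \ell(te_b) < j_1 \leq \ell(te_c) < j_2 \leq \ell(te_x) \]
for every vertex $x$. So $\ell(te_b) = 0$ and $\ell(te_x) = 2$. By the last line, $x \mapsto te_x$ is a homomorphism from $H$ to $\Gamma_{te_b}$. Therefore $H \in \cG$.

Conversely, let $H \in \cG$, and let $H^+$ be $H$ with an additional isolated vertex $c$. On $I(H^+)$, let $\ell$ take the value $2$ on $\emptyset$ and on $\{x\}$ for $x \in H$, the value $0$ on $\bot$, and the value $1$ elsewhere. Then $\Gamma_\bot$ is a copy of $H$ with one more isolated vertex, so $(I(H^+),\ell)$ is admissible. Choose $a \in T \setminus \{\iota\}$. In $\bS(I(H^+),\ell,1)$ assign
\[ u \mapsto [\emptyset,\iota,\iota], \quad u_1 \mapsto [\emptyset,a,\iota], \quad u_2 \mapsto [\emptyset,\iota,a], \quad b \mapsto [\bot,\iota,\iota], \]
and $x \mapsto [\{x\},\iota,\iota]$ for $x \in H^+$. This satisfies the last three lines, and the first line can be satisfied by values $w_i,w'_i$ with $E$-component $\emptyset$. This proves (E3), and Theorem~\ref{thm:clifford} follows from Proposition~\ref{prop:realise}.

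\section{Inflations}
\label{sect:inflations}

Let $W$ be a finite semigroup and $n \colon W \to \omega$. The \emph{inflation} $W[n]$ is the semigroup on $\{(w,i) \mid w \in W,\ 0 \leq i \leq n(w)\}$ with the product $(w,i)(w',i') := (ww',0)$. It embeds into the product of $W$ and a null semigroup. So it lies in the variety generated by $W$ and the two-element null semigroup $N_2$.

A solution of $\Phi$ in $W[n]$ is a pair of maps $\pi \colon V \to W$ and $\nu \colon V \to \omega$ with $\nu(x) \leq n(\pi(x))$ for all $x$, such that $\pi$ solves the equations, $\nu$ vanishes on $Q$, and each disequality is satisfied by $\pi$ or by $\nu$.

\subsection{Inflations of semilattices}

\begin{theorem}\label{thm:infl-sl}
The variety generated by $Y_2$ and $N_2$ is CSP-universal.
\end{theorem}

Let $\cK$ be the class of inflations $E[n]$ of finite semilattices with the following two properties.
\begin{itemize}
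\item All elements of $P := \{e \in E \mid n(e) > 0\}$ are maximal in $E$.
\item For every $b \in E \setminus P$, the graph $\Gamma_b$ on $P$ defined by $ee' = b$ belongs to $\cG$.
\end{itemize}
For $X \subseteq V$, let $E_X$ be the quotient of $E_\Phi$ obtained by imposing $x=y=z$ for every equation $xy=z$ with $z \in X$. In this subsection, $\bar x$ denotes the image of $x$ in $E_X$. A closed set is \emph{$X$-closed} if it contains all or none of $x,y,z$ for each such equation. Then~\eqref{eq:closed} and the remarks after it hold for $E_X$ and $X$-closed sets.

\begin{lemma}\label{lem:cert2}
We have $\Phi \in \Sat(\cK)$ if and only if there is $X \subseteq V$ such that, in $E_X$,
\begin{enumerate}[label=(\alph*)]
\item if $x \in X$ and $\bar x \leq \bar y$, then $y \in X$;
\item if $x \neq y$ is a disequality with $\bar x = \bar y$, then $x \in X$;
\item if $b \in V$ and the graph on $X$ defined by $\bar x \bar y = \bar b$ is not in $\cG$, then $b \in X$;
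\item if $x \neq y$ is a disequality with $\bar x = \bar y$, then $x$ and $y$ are distinct variables and are not both in $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a solution $(\pi,\nu)$ in $E[n] \in \cK$, put $X := \pi^{-1}(P)$. Since the elements of $P$ are maximal, $\pi$ induces a homomorphism $E_X \to E$, and (a) holds. A disequality with $\bar x = \bar y$ must be satisfied by $\nu$, which gives (b) and (d). If $b \notin X$, then $\pi$ maps the graph in (c) homomorphically to $\Gamma_{\pi(b)}$, which gives (c).

Conversely, given $X$, put $P := \{\bar x \mid x \in X\} \subseteq E_X$. By (a) we have $\bar x \in P$ only if $x \in X$. Let $n$ be $|V|$ on $P$ and $0$ elsewhere. Let $\pi(x) := \bar x$, and let $\nu$ map $X \setminus Q$ injectively to $\{1,\dots,|V|\}$ and all other variables to $0$. By (b) and (d) this is a solution in $E_X[n]$. It remains to show that $E_X[n] \in \cK$.

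For $e \in P$ let $C_e := \{x \in V \mid \bar x = e\} \subseteq X$. If $xy=z$ is an equation with $z \in C_e$, then $x,y \in C_e$ by the definition of $E_X$. It follows that $C_e$ is $X$-closed. So $e$ is the only generator $\bar x$ with $e \leq \bar x$, and therefore $e$ is maximal.

Let $b \in E_X \setminus P$. If $b = \bar z$ for some $z \in V$, then $z \notin X$, and $\Gamma_b \in \cG$ by (c). Otherwise, suppose that $e$ and $e'$ are adjacent in $\Gamma_b$. No equation $xy=z$ has one factor in $C_e$ and the other in $C_{e'}$, since this would give $\bar z = b$. Hence $C_e \cup C_{e'}$ is $X$-closed, and $e$ and $e'$ are the only generators above $b$. So $\Gamma_b$ has at most one edge. It has no loop because $b \notin P$, and thus it belongs to $\cG$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infl-sl}]
The conditions of Lemma~\ref{lem:cert2} are expressible in $\MSO(\cG)$, and for a disjoint union of instances we can take the union of the sets $X$. This proves (E1).

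For (E2), start with $X := \emptyset$. As long as one of the implications (a), (b), (c) fails for the current $E_X$, add the variable in its conclusion to $X$. Finally, accept if and only if (d) holds. If the algorithm accepts, then $\Phi \in \Sat(\cK)$ by the lemma. Conversely, suppose that $Y$ satisfies (a)--(d). Whenever $X \subseteq Y$, the semilattice $E_Y$ is a quotient of $E_X$, so every premise in (a)--(d) that holds for $X$ also holds for $Y$. Hence $X \subseteq Y$ throughout, and the final $X$ satisfies (d).

For (E3), let $H$ be a finite graph. Edgeless graphs belong to $\cG$, so we may assume that $H$ has an edge $x_0y_0$. Consider the system
\[ x \neq xx \ \text{ for every vertex } x, \qquad xy = b \ \text{ for every edge } xy, \qquad x_0x_0 \neq y_0y_0. \]
In a solution in a member of $\cK$, the map $\pi$ sends all vertices to $P$, and $\pi(x_0) \neq \pi(y_0)$. So $\pi(b)$ is not maximal and is not in $P$. Then $\pi$ maps $H$ homomorphically to $\Gamma_{\pi(b)}$, and $H \in \cG$.

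Conversely, if $H \in \cG$, let $E := I(H) \setminus \{\emptyset\}$, and let $n$ be $1$ on the singletons and $0$ elsewhere. Then $\Gamma_\bot \cong H$ and every other $\Gamma_b$ has at most one edge, so $E[n] \in \cK$. The assignment $x \mapsto (\{x\},1)$, $b \mapsto (\bot,0)$ is a solution. Now apply Proposition~\ref{prop:realise}.
\end{proof}

\subsection{Inflations of abelian groups}

\begin{theorem}\label{thm:infl-gp}
For every prime $p$, the variety generated by $\Z_p$ and $N_2$ is CSP-universal.
\end{theorem}

\begin{proof}
Let $W$ be a finite vector space over $\Z_p$ and $n \colon W \to \omega$. Let $\Gamma(W,n)$ be the graph on $\{w \mid n(w) \geq 2\}$ in which $w$ and $w'$ are adjacent if $n(w+w') \geq 1$. Let $\cK$ be the class of all $W[n]$ with $n(0) = 0$ and $\Gamma(W,n) \in \cG$.

Let $W_\Phi$ be the vector space presented by the equations of $\Phi$, and now write $\bar x$ for the image of $x$ in $W_\Phi$. A linear relation holds in $W_\Phi$ if and only if it holds in all solutions of the equations in $\Z_p$. So the relations $\bar x = 0$, $\bar x = \bar y$, and $\bar x + \bar y = \bar z$ are MSO-definable and decidable in polynomial time. Call $\nu \colon V \to \omega$ \emph{proper} if it vanishes on $Q$ and satisfies all disequalities $x \neq y$ with $\bar x = \bar y$. Put $n_\nu(w) := \max \{\nu(x) \mid \bar x = w\}$, where $\max \emptyset = 0$.

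\medskip
{\bf Claim.} We have $\Phi \in \Sat(\cK)$ if and only if $W_\Phi[n_\nu] \in \cK$ for some proper $\nu$.

For proper $\nu$, the map $x \mapsto (\bar x,\nu(x))$ is a solution in $W_\Phi[n_\nu]$. Conversely, if $(\pi,\nu)$ is a solution in $W[n] \in \cK$, then $\nu$ is proper, and $\pi$ induces a linear map $h \colon W_\Phi \to W$ with $n_\nu(w) \leq n(h(w))$ for all $w$. So $n_\nu(0)=0$, and $h$ maps $\Gamma(W_\Phi,n_\nu)$ homomorphically to $\Gamma(W,n)$. This proves the claim.

\medskip
In terms of $X = \{x \mid \nu(x) \geq 2\}$ and $Y = \{x \mid \nu(x) \geq 1\}$, the claim says that $\Phi \in \Sat(\cK)$ if and only if there are $X \subseteq Y \subseteq V \setminus Q$ such that
\begin{enumerate}[label=(\alph*)]
\item $\bar z \neq 0$ for all $z \in Y$;
\item every disequality $x \neq y$ with $\bar x = \bar y$ has two distinct variables, of which at least one lies in $X$ or exactly one lies in $Y$;
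\item the graph on $X$ defined by $\exists z \in Y\, (\bar x + \bar y = \bar z)$ belongs to $\cG$.
\end{enumerate}
Here we use that $\nu$ may be taken to be injective on $X$. These conditions are expressible in $\MSO(\cG)$. For a disjoint union of instances, $W_\Phi$ is the direct sum of the two spaces. By (a), a relation $\bar x + \bar y = \bar z$ with $x,y,z \in Y$ then involves only one of the two instances, so we can take the unions of the sets $X$ and of the sets $Y$. This proves (E1).

For (E2), note that properness is a separate condition on each class of variables with the same image in $W_\Phi$. On each class, choose $\nu$ to be $0$ if this is proper. Otherwise choose a proper $\nu$ with values in $\{0,1\}$ if there is one; this is a $2$-colouring problem. Failing that, give the variables outside $Q$ distinct positive values, and reject if even this is not proper. The resulting $\nu$ minimises $\min(n_\nu,2)$ pointwise among all proper maps. So by the claim it suffices to test whether $W_\Phi[n_\nu] \in \cK$. This takes one oracle query, on a graph with at most $|V|$ vertices.

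For (E3), let $H$ be a finite graph. For each vertex $x$ take variables $x,x',x''$, require them to be pairwise different, and impose $xx = x'x = x''x$. For each edge $xy$ take a new variable $z$ and impose $zx = xyx$ and $z \neq xy$. These constraints can be satisfied in $W[n]$ precisely if $H$ maps homomorphically to $\Gamma(W,n)$. So if they have a solution in a member of $\cK$, then $H \in \cG$. Conversely, if $H \in \cG$, let $W$ have the vertices of $H$ as a basis. Let $n$ be $2$ on the basis, $1$ on the vectors $x+y$ for the edges $xy$, and $0$ elsewhere. Then $\Gamma(W,n) = H$, so $W[n] \in \cK$ contains a solution. Now apply Proposition~\ref{prop:realise}.
\end{proof}

\section{Nilpotent Semigroups}
\label{sect:nil}

Let $\cN$ be the variety of commutative semigroups with a zero in which all squares and all products of three elements are $0$. For $\bS \in \cN$ and $c \in S \setminus \{0\}$, let $\Gamma_c(\bS)$ be the graph on $S$ defined by $xy=c$. We use the familiar way of turning a loopless graph $H$ into a semigroup $N(H) \in \cN$. Its elements are the vertices of $H$ and two further elements $c$ and $0$; the product of adjacent vertices is $c$, and all other products are $0$.

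\begin{theorem}\label{thm:nil}
The variety $\cN$ is CSP-universal.
\end{theorem}

\begin{proof}
Let $\cK$ be the class of finite $\bS \in \cN$ such that $\Gamma_c(\bS) \in \cG$ for all $c \neq 0$. It is closed under subsemigroups. It is also closed under finite direct products, because the projection to a factor in which $c$ is non-zero is a homomorphism between the corresponding graphs. It contains $N_2$, and it contains $N(H)$ for all $H \in \cG$.

Given $\Phi$, consider the least equivalence relation on $Q$ that identifies $z$ and $z'$ whenever there are equations $xy=z$ and $x'y'=z'$ with $\{x,y\} = \{x',y'\}$. For a class $C$, let $H_C$ be the graph on $V$ with an edge $xy$ for every equation $xy=z$ with $z \in C$. Call $C$ \emph{live} if $H_C \in \cG$ and no edge of $H_C$ has an endpoint in $Q$.

\medskip
{\bf Claim.} We have $\Phi \in \Sat(\cK)$ if and only if in every disequality the two variables are distinct and, if both are in $Q$, they lie in different classes of which at least one is live.

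A solution in $\bS \in \cK$ is constant on each class $C$. If its value $c$ on $C$ is not $0$, then it maps $H_C$ homomorphically to $\Gamma_c(\bS)$, and no edge has an endpoint in $Q$ since products of three elements vanish. So $C$ is live, and the condition is necessary.

For the converse, closure under products allows us to satisfy the equations together with one disequality $x \neq y$ at a time. Up to symmetry there are two cases. If $x \notin Q$, map $x$ to the non-zero element of $N_2$ and all other variables to $0$. If $x$ lies in a live class $C$ and $y \in Q \setminus C$, use $N(H_C)$: map $C$ to $c$, map $Q \setminus C$ to $0$, and map every other variable to the corresponding vertex. The equations hold by the definition of the classes and of liveness. This proves the claim.

\medskip
Since transitive closures are MSO-definable, the claim gives (E1) and (E2). For (E3), a finite graph $H$ belongs to $\cG$ if and only if the system consisting of $c \neq cc$ and of $xy=c$ for all edges $xy$ belongs to $\Sat(\cK)$. Now apply Proposition~\ref{prop:realise}.
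\end{proof}

\subsection{Square embeddings}

A \emph{polymorphism} of $(\bS,\neq)$ is a homomorphism $f \colon \bS^k \to \bS$ that takes different values on any two tuples that differ in every coordinate. It is \emph{pseudo-symmetric} or \emph{pseudo-Siggers}, respectively, if there are self-embeddings $e_1,e_2$ of $\bS$ such that
\[ e_1 f(x,y) \approx e_2 f(y,x) \qquad \text{or} \qquad e_1 f(x,y,x,z,y,z) \approx e_2 f(y,x,z,x,z,y). \]
Bodirsky and Quinn-Gregson~\cite[Section~7]{BQ} asked whether a model-complete $\omega$-categorical algebra that embeds its square must have a polymorphism of the first kind.

\begin{theorem}\label{thm:square}
There is a model-complete $\omega$-categorical $\bS \in \cN$ with $\bS^2 \hookrightarrow \bS$ such that $(\bS,\neq)$ has neither a binary pseudo-symmetric nor a pseudo-Siggers polymorphism.
\end{theorem}

\begin{proof}
The class $\cG$ of finite $3$-colourable graphs satisfies (T1) and is MSO-definable, so it is tame. Let $\cK$ be as in the previous proof, and let $\bS$ be given by Proposition~\ref{prop:realise}. The finite semigroups that embed into $\bS$ are the members of $\cK$, since an instance can list a multiplication table together with all disequalities. The members of $\cN$ are locally finite. So by compactness and $\omega$-categoricity, a countable $\bS' \in \cN$ embeds into $\bS$ if and only if all graphs $\Gamma_c(\bS')$ are $3$-colourable. In particular, all graphs $\Gamma_c(\bS)$ are $3$-colourable, and $\bS^k \hookrightarrow \bS$ for all $k \geq 1$. Let $\phi(c,x,y)$ be the formula
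\[ \exists w,w' \, (ww' = wx = wy = w'x = w'y = c). \]

{\bf Claim.} Let $\chi$ be a $3$-colouring of $\Gamma_c(\bS)$, and let $x,y$ be non-isolated vertices. Then $\chi(x) = \chi(y)$ if and only if $\bS \models \phi(c,x,y)$.

The formula clearly implies $\chi(x) = \chi(y)$. Conversely, suppose that $\chi(x)=\chi(y)$. Adjoin two new elements $w,w'$ to $\bS$. Let the products listed in $\phi$ be $c$, in either order, and let all other new products be $0$. As $x$ and $y$ are not isolated, they are not products. So all products of three elements are still $0$, and we obtain a semigroup $\bS' \in \cN$. The colouring $\chi$ extends to $\Gamma_c(\bS')$, and the other graphs have no new edges. Hence there is an embedding $g \colon \bS' \to \bS$, and $\bS \models \phi(g(c),g(x),g(y))$. By model-completeness the restriction of $g$ to $\bS$ is elementary, so $\bS \models \phi(c,x,y)$. This proves the claim.

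\medskip
Suppose that $f$ is pseudo-symmetric or pseudo-Siggers, witnessed by $e_1$ and $e_2$, and let $\hat f$ be the self-embedding $x \mapsto f(x,\dots,x)$. Since $N(K_3) \hookrightarrow \bS$, there is a triangle $a_1,a_2,a_3$ in $\Gamma_d(\bS)$ for some $d \neq 0$. Then $c := \hat f(d) \neq 0$, and the elements $\hat f(a_i)$ form a triangle in $\Gamma_c(\bS)$. Depending on the arity of $f$, put
\begin{align*}
u &:= f(a_1,a_2), & v &:= f(a_2,a_1), \\
\text{or} \qquad u &:= f(a_1,a_2,a_1,a_3,a_2,a_3), & v &:= f(a_2,a_1,a_3,a_1,a_3,a_2).
\end{align*}
In both cases $uv = c$, so $u$ and $v$ are adjacent in $\Gamma_c(\bS)$. The elementary maps $e_1$ and $e_2$ agree on the image of $\hat f$, and $e_1(u) = e_2(v)$. Hence $\phi(c,\hat f(a_i),u)$ is equivalent to $\phi(c,\hat f(a_i),v)$ for each $i$. By the claim, $u$ and $v$ receive the same colour in a $3$-colouring of $\Gamma_c(\bS)$, a contradiction.
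\end{proof}

\begin{remark}
Lemma~3.11 of~\cite{BQ} gives a necessary condition for a polymorphism $s$ to be pseudo-Siggers: the ternary maps $s(x,y,x,z,y,z)$ and $s(y,x,z,x,z,y)$ must have the same kernel. The authors show that it is sufficient for homogeneous algebras, and note that they know no $\omega$-categorical algebra for which it is not. The semigroup above is such an algebra, because every embedding $\bS^6 \hookrightarrow \bS$ satisfies the condition.
\end{remark}

\section{The Classification}
\label{sect:class}

The next lemma collects standard facts about small varieties of semigroups (see the survey~\cite{Evans}). We include a proof.

\begin{lemma}\label{lem:varieties}
Let $\cV$ be as in the second item of Theorem~\ref{thm:main}. Then at least one of the following holds, for some prime $p$.
\begin{enumerate}
\item $\cV$ contains $Y_2$ and one of $\Z_p$, $L_2$, $R_2$.
\item $\cV$ contains $Y_2$ and $N_2$.
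\item $\cV$ contains $\Z_p$ and $N_2$.
\item $\cV$ contains $\cN$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a semigroup generated by one element $a$. If $a = a^k$ for some $k \geq 2$, it is a finite cyclic group. Otherwise, identifying all $a^k$ with $k \geq 2$ gives the quotient $N_2$.

First suppose that $Y_2 \in \cV$. If some member of $\cV$ is not a band, then $\cV$ contains $N_2$ or some $\Z_p$ by this observation. Otherwise, some band in $\cV$ has elements with $ab \neq ba$. Then $aba \neq ab$ or $aba \neq ba$, and accordingly $\{ab,aba\} \cong R_2$ or $\{ba,aba\} \cong L_2$.

Now suppose that $Y_2 \notin \cV$. In a band, $a \neq aba$ implies $\{a,aba\} \cong Y_2$, so all bands in $\cV$ are rectangular. By the assumptions, $\cV$ must therefore consist of commutative semigroups. Each member has at most one idempotent, since for distinct idempotents $e,f$ one of $\{e,ef\}$ and $\{f,ef\}$ is a copy of $Y_2$. If $N_2 \notin \cV$, then every element generates a group whose identity is this idempotent, so all members are groups, which is excluded. Hence $N_2 \in \cV$.

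If some $\Z_p$ lies in $\cV$, we are done. Otherwise every element $a$ satisfies $a^k = a^{k+1}$ for some $k$. So in each member the unique idempotent is a zero, and every element is nilpotent. Choose $\bS \in \cV$ that is not null. We show that every identity $u \approx v$ of $\bS$ holds in $\cN$, which gives (4).

Suppose not. Then $u$ and $v$ differ as commutative words, and one of them, say $u$, is a variable or a product of two distinct variables. If some variable occurs on one side only, substituting $0$ for it shows that the other side is identically $0$ in $\bS$, and hence both sides are. If not, then $v = uw$ for a non-empty word $w$. So $\bS$ satisfies $u \approx uw^k$ for all $k$, and $u$ is identically $0$ by nilpotency. In both cases $\bS$ is null, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second item follows from Lemma~\ref{lem:varieties} and Theorems~\ref{thm:clifford}, \ref{thm:infl-sl}, \ref{thm:infl-gp}, and~\ref{thm:nil}.

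For the first item we may assume that $\bS$ is infinite, by~\cite{Bulatov,Zhuk}. Abelian groups and semilattices are covered by Theorems~5.16 and~6.5 of~\cite{BQ}. In an infinite null semigroup the equations only state that the variables in $Q$ are $0$, and the problem is in P.

A rectangular band has the form $L \times R$ with $(l,r)(l',r') = (l,r')$. So the equations amount to equalities between first coordinates and equalities between second coordinates. By symmetry, let $L$ be infinite. The disequalities whose first coordinates are not forced to be equal can all be satisfied in $L$ at once. The remaining ones form a graph colouring problem with $R$ as the set of colours. Every graph arises in this way, since the equations $sx=x$, for a new variable $s$, make all first coordinates equal and impose nothing else. So the problem is NP-hard if $3 \leq |R| < \omega$, and in P otherwise.
\end{proof}

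For Corollary~\ref{cor:main} we need suitable templates $\bB$. Following Bodirsky and Grohe~\cite{BG}, we diagonalise over Henson's digraphs. We give the short argument because we need it for Turing reductions.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Henson~\cite{Henson} gave an explicit sequence $T_0,T_1,\dots$ of finite tournaments of increasing size, none of which embeds into another. For $X \subseteq \omega$, the finite oriented graphs that contain no $T_i$ with $i \in X$ form an amalgamation class. Its Fra\"iss\'e limit $\bB_X$ is $\omega$-categorical, and $\Csp(\bB_X)$ is precisely this class. Thus $T_i \in \Csp(\bB_X)$ if and only if $i \notin X$, and $\Csp(\bB_X)$ is in P if $X$ is finite.

We construct $X$ in stages, each of which decides membership for finitely many numbers. The stages alternate between two kinds.
\begin{itemize}
\item Take the next clocked polynomial-time machine and the least undecided $i$. Put $i$ into $X$ if and only if the machine accepts $T_i$.
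\item Take the next clocked polynomial-time oracle machine, and let $X'$ be the finite set of numbers put into $X$ so far. Since P $\neq$ NP, the machine with the oracle $\Csp(\bB_{X'})$ gives the wrong answer on some instance of SAT. Find such an instance, and exclude from $X$ all undecided $i$ such that $T_i$ is at most as large as one of the queries in this computation.
\end{itemize}
The stages of the first kind ensure that $\Csp(\bB_X)$ is not in P, and those of the second kind that SAT has no polynomial-time Turing reduction to it. The construction is effective, so $\Csp(\bB_X)$ is decidable. If we instead run through all Turing machines in the stages of the first kind, then $\Csp(\bB_X)$ is undecidable. All these properties are invariant under polynomial-time Turing equivalence, so the corollary follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
For non-trivial $\omega$-categorical semilattices and abelian groups, $\Csp(\bS,\neq)$ is in P as soon as $\Pol(\bS,\neq)$ has no uniformly continuous minor-preserving map to the projections~\cite{BQ}. If P $\neq$ NP, this criterion fails in all the varieties of Corollary~\ref{cor:main}. Indeed, such a map implies NP-hardness~\cite{BOP}, so the semigroups from the corollary have none. Being model-complete, they even have a pseudo-Siggers polymorphism that preserves $\neq$, by the theorem of Barto and Pinsker~\cite{BP}. Yet $\Csp(\bS,\neq)$ may be undecidable.
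\end{remark}

\section{Conclusion and Future Work}
\label{sect:conclusion}

Assuming P $\neq$ NP, the two dichotomies of~\cite{BQ} and the easy one for null semigroups account for all varieties of commutative semigroups whose $\omega$-categorical members have a dichotomy. Every other such variety realises all complexities of $\omega$-categorical CSPs, up to polynomial-time Turing equivalence. Some questions remain.
\begin{itemize}
\item Our algorithms in Sections~\ref{sect:clifford} and~\ref{sect:nil}, and the one for inflations of semilattices, make several oracle queries. Does Theorem~\ref{thm:main} hold with many-one reductions in both directions?
\item Which varieties of monoids are CSP-universal? Adjoining an identity element can change the complexity, so this does not follow from our results. A first case is the variety of commutative monoids that satisfy $x^2 \approx x^3$.
\item Our semigroups are model-complete, but the construction does not make them homogeneous. Is there a dichotomy for \emph{homogeneous} $\omega$-categorical semilattices of abelian groups?
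\end{itemize}

\end{document}
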